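\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,bm,booktabs,array,enumitem,xcolor,float}
\usepackage[colorlinks=true,allcolors=blue!45!black]{hyperref}
\floatstyle{ruled}\newfloat{algorithm}{tbp}{loa}\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}\newtheorem{proposition}{Proposition}\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}\newcommand{\A}{\mathcal A}\newcommand{\Sset}{\mathcal S}
\newcommand{\N}{\mathsf N}\newcommand{\ind}{\mathbf 1}\newcommand{\eps}{\varepsilon}
\setlist[itemize]{leftmargin=*,itemsep=1.5pt,topsep=2pt}
\title{A One-Round Proof of the Regret Bound for Bandits\\with Selectively Verified Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bandit with selectively verified feedback, the learner acts, sees a diagnostic state, and then decides whether to spend one of finitely many audits. Wu (2026) bounded the finite-time regret of a fixed audit design when the informative states are unknown. That proof continues the experiment past the horizon, applies a testing bound to the accepted sample, and shows that this sample is independent of the time needed to collect it. We prove the same theorem, with the same constants, by one induction on the number of remaining rounds. The induction carries a single potential, a budget-discounted sum of square-root likelihood ratios. It needs no extended process, stopping time, product law, or independence theorem for the accepted sample. The only statistical estimate is the Cauchy--Schwarz inequality in the plane. The argument also covers action laws that change every round, for which the independence used in the original proof can fail.
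\end{abstract}

\section{Introduction}

Trusted evaluation of an AI system is expensive, and it may distinguish configurations only on certain kinds of requests. A learner with few audits therefore waits for suitable requests and incurs regret while it waits. Wu~\cite{wu} models this situation with a finite family of candidate reliable sets and a finite dictionary of kernel signals. The main result, \cite[Theorem~1]{wu}, concerns a policy that collects $M$ audits by rejection sampling and then commits to a maximum-likelihood action.

The delicate part of the bound is its second term. It multiplies an error bound by the \emph{expected number of rounds left after the last audit}, which can be far smaller than the horizon. To obtain this product, Wu separates the process into an i.i.d.\ accepted sample and geometric waiting times, analyzes each, and proves that the two are independent.

We never make this separation. At any moment, a potential $\Phi$ prices each future committed round. A round without an audit leaves $\Phi$ unchanged, and a round with an audit does not increase it on average. With $r$ rounds and $j$ audits left, these facts give
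\[
\text{expected remaining regret}\ \le\ c\,\N_{r,j}+(r-\N_{r,j})\,\Phi ,
\]
where $c$ bounds the expected cost of a design round and $\N_{r,j}$ is the binomial sum in Wu's statement. The inductive step is Pascal's rule, and the case $(r,j)=(T,M)$ gives the theorem.

This note contributes the following.
\begin{itemize}
\item We give a complete proof of \cite[Theorem~1]{wu}, for the same algorithm and under the same assumptions. It consists of a calculation for one audit and an induction, and it invokes no result from \cite{wu} or from the testing literature.
\item We show that the same induction applies when the action law is revised in every round, even though decoding error and completion time may then be dependent.
\end{itemize}
We do not revisit the lower bounds or experiments of \cite{wu}.

\section{Related work}

\textbf{Selective verification.} Hard budgets on reward queries are studied in \cite{cbm}, and acquisition after a surrogate observation in \cite{asb}. The model, algorithm, and theorem below are Wu's \cite{wu}, as is the acceptance calculation \eqref{eq:accept}. Wu's proof is the only earlier one that we know. The argument closest to ours is \cite[Proposition~4]{wu}, which contracts a square-root likelihood ratio from one audit to the next for an adaptive policy. It also runs beyond the horizon, and it charges an error for all $T$ rounds, so it does not give the theorem. Appendix~\ref{app:comparison} compares the proofs step by step.

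\textbf{Likelihood bounds and controlled sensing.} Bounding a testing error by a square-root likelihood ratio is the classical Bhattacharyya method \cite{bhattacharyya,kailath}. Inequality \eqref{eq:cs} is the two-point case of a standard comparison with total variation; see \cite[Proposition~1]{sason}. Potentials built from likelihood ratios appear in noisy search \cite{bz} and controlled sensing \cite{nitinawarat}.

\textbf{Dynamic programming and potentials.} Checking a proposed cost-to-go against a one-step recursion is a basic device of dynamic programming \cite{bellman}, a framework applied to active testing in \cite{naghshvar}. Weighting each threat exponentially in the number of remaining steps follows Erd\H{o}s and Selfridge \cite{es} and the method of pessimistic estimators \cite{raghavan}. What we add is the cost-to-go \eqref{eq:claim}, which handles acquisition and decoding together.

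\section{Problem formulation}\label{sec:problem}

\subsection{Protocol and objective}
We use the setting of \cite{wu}. There are finite sets $\A$ of actions and $\Sset$ of states, a horizon $T\ge1$, and a budget of $M\ge1$ audits. In round $t$ the learner plays $X_t$, sees a fresh state $S_t$, and picks $B_t\in\{0,1\}$. The state has a known full-support law $\mu$ and is independent of the action and the past. Choosing $B_t=1$ uses an audit and reveals $Y_t\in\{0,1\}$.

Two finite dictionaries are known. The first lists sets $C_h\subseteq\Sset$, $h\in\mathcal H$, each of mass $\mu(C_h)=\rho>0$. The second lists signals $u_z:\A\to[-U,U]$, $z\in\mathcal Z$, with $U\le1/4$ and a designated maximizer $a_z^\star$ for each. The environment $e=(h,z)$ is unknown. Given the past, $(X_t,S_t)=(a,s)$, and $B_t=1$, the outcome is Bernoulli with mean
\begin{equation}\label{eq:model}
m_e(a,s)=\tfrac12+\ind\{s\in C_h\}u_z(a).
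\end{equation}
Its mass function $p_e(\,\cdot\mid a,s)$ is strictly positive. The regret is
\[
R_T=\sum_{t=1}^T\rho\,[u_z(a_z^\star)-u_z(X_t)],
\]
so each round costs between $0$ and $2\rho U$. Wu also places the signals in an RKHS ball, a condition that the argument does not need.

\subsection{Coverage and separation}
Reliability coverage is measured by the fractional hitting number
\[
\tau^\star=\min\Big\{\sum_sx_s:\ \bm x\ge0,\ \sum_{s\in C_h}x_s\ge1\text{ for all }h\Big\}.
\]
Dividing a minimizer by $\tau^\star$ gives a law $\bm p$ on $\Sset$ with $p(C_h)\ge1/\tau^\star$ for all $h$. Put $\chi=\max_sp_s/\mu(s)\ge1$. The separation of an action law $\bm\lambda$ is
\begin{equation}\label{eq:v}
v_+(\bm\lambda)=\min\Big\{\min_z\E_{\bm\lambda}[u_z^2],\ \min_{a_z^\star\ne a_{z'}^\star}\E_{\bm\lambda}[(u_z-u_{z'})^2]\Big\}.
\end{equation}
Let $\bm\lambda^\star$ maximize it, and write $V_+=v_+(\bm\lambda^\star)$ and $\mathfrak D_+=1/V_+$. As in \cite{wu}, $V_+$ is assumed positive and the designated maximizers are not all equal. We call $e'=(h',z')$ a \emph{rival} of $e=(h,z)$ if $a_{z'}^\star\ne a_z^\star$.

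\section{Selective Verification One Round at a Time}

\subsection{The policy and the effect of one audit}
Algorithm~\ref{alg:design} is Wu's policy, written with likelihoods in place of their logarithms and with a counter of unused audits.

\begin{algorithm}[H]
\caption{\texttt{Reliability-Kernel-Design} \cite{wu}}\label{alg:design}
Start with $j=M$ and $L_e=1$ for every environment $e$. In each round $t=1,\dots,T$, do one of the following.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \textbf{Design round ($j\ge1$).} Play $X_t\sim\bm\lambda^\star$, observe $S_t=s$, and audit with probability $p_s/[\chi\mu(s)]$. After an audit, decrease $j$ by one and multiply every $L_e$ by $p_e(Y_t\mid X_t,s)$. If $j$ reaches zero, fix any $(\widehat h,\widehat z)\in\arg\max_eL_e$.
\item \textbf{Committed round ($j=0$).} Play $a_{\widehat z}^\star$ and do not audit.
\end{enumerate}
\end{algorithm}

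\begin{proposition}[One audit]\label{prop:one}
Fix the true environment $e$ and the history before a design round, and let that round's action have law $\bm\lambda$. Then $B_t=1$ with probability $1/\chi$, and every rival $e'$ satisfies
\[
\E_e\!\left[\left.\sqrt{\frac{p_{e'}(Y_t\mid X_t,S_t)}{p_e(Y_t\mid X_t,S_t)}}\ \right|B_t=1\right]
\le\exp\!\left(-\frac{v_+(\bm\lambda)}{2\tau^\star}\right).
\]
\end{proposition}
Only states in the true reliable set are needed to obtain this contraction (Appendix~\ref{proof:one}).

\subsection{Finite-time regret under the audit cap}
For integers $r,j\ge0$ and a real $\Lambda\ge1$, let
\[
\N_{r,j}(\Lambda)=\sum_{i=0}^{r-1}\Pr\{\operatorname{Bin}(i,1/\Lambda)<j\}.
\]
Thus $0\le\N_{r,j}\le r$ and $\N_{r,0}=0$. For $r,j\ge1$ the term $i=0$ equals one, and conditioning on the first trial in each other term gives Pascal's rule
\begin{equation}\label{eq:pascal}
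\N_{r,j}(\Lambda)=1+\E[\N_{r-1,j-B}(\Lambda)],\qquad B\sim\operatorname{Bern}(1/\Lambda).
\end{equation}

\begin{theorem}[Wu {\cite[Theorem~1]{wu}}]\label{thm:main}
In every environment, Algorithm~\ref{alg:design} makes no more than $M$ audits, and
\[
\E[R_T]\le\frac{C_\times}{\chi}\,\N_{T,M}(\chi)
+2\rho U\,[T-\N_{T,M}(\chi)]\,|\mathcal H||\mathcal Z|
\exp\!\left(-\frac{M}{2\tau^\star\mathfrak D_+}\right),
\]
where $C_\times=\rho\chi\max_z\E_{a\sim\bm\lambda^\star}[u_z(a_z^\star)-u_z(a)]\le2\rho U\chi$. For all $\Lambda\ge1$ one has $\N_{T,M}(\Lambda)\le\min\{T,M\Lambda\}$, so the first term is at most $MC_\times$. The second is at most $\rho U$ once $M\ge2\tau^\star\mathfrak D_+\log(2|\mathcal H||\mathcal Z|T)$.
\end{theorem}
Appendix~\ref{proof:main} derives the theorem from Proposition~\ref{prop:one} and \eqref{eq:pascal} by induction.

\subsection{Adaptive action selection}
The induction looks at one round at a time, so different rounds may use different action laws.

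\begin{corollary}[Round-by-round action laws]\label{cor:adaptive}
In each design round of Algorithm~\ref{alg:design}, replace $\bm\lambda^\star$ by a law $\bm\lambda_t$ chosen from the history. Suppose that, for constants $v$ and $\bar c$, these laws always satisfy $v_+(\bm\lambda_t)\ge v$ and have expected one-round regret at most $\bar c$. Then
\[
\E[R_T]\le\bar c\,\N_{T,M}(\chi)+2\rho U\,[T-\N_{T,M}(\chi)]\,|\mathcal H||\mathcal Z|\exp\!\left(-\frac{Mv}{2\tau^\star}\right).
\]
\end{corollary}
For example, following $\bm\lambda^\star$ with probability $\eps$ and any other rule otherwise allows $v=\eps V_+$ and $\bar c=2\rho U$. Unlike in \cite[Proposition~4]{wu}, the audit rule stays fixed. Appendix~\ref{proof:adaptive} gives the proof, with an instance in which the decoding error depends on the completion time.

\clearpage
\appendix
\section{Proofs}

Throughout, $e=(h,z)$ is the true environment.

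\subsection{Proof of Proposition~\ref{prop:one}}\label{proof:one}
The audit rule gives
\begin{equation}\label{eq:accept}
\Pr\{X_t=a,S_t=s,B_t=1\}=\lambda_a\,\mu(s)\,\frac{p_s}{\chi\mu(s)}=\frac{\lambda_ap_s}{\chi}.
\end{equation}
So an audit has probability $1/\chi$, and given an audit, $(X_t,S_t)$ has law $\bm\lambda\otimes\bm p$. At a pair $(a,s)$, write $q=m_e(a,s)$ and $q'=m_{e'}(a,s)$. Averaging the square-root ratio over the outcome and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\sqrt q\sqrt{q'}+\sqrt{1-q'}\sqrt{1-q}
\le\sqrt{(q+1-q')(q'+1-q)}
=\sqrt{1-(q-q')^2}\le1-\tfrac12(q-q')^2.
\end{equation}
For fixed $s\in C_h$, the function $a\mapsto q-q'$ is $u_z$ or $u_z-u_{z'}$ by \eqref{eq:model}. By \eqref{eq:v}, its mean square under $\bm\lambda$ is at least $v_+(\bm\lambda)$. Since $p(C_h)\ge1/\tau^\star$, the average of \eqref{eq:cs} is at most $1-v_+(\bm\lambda)/(2\tau^\star)\le\exp(-v_+(\bm\lambda)/(2\tau^\star))$.\hfill$\square$

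\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}
Write $c=C_\times/\chi$, $\beta=\exp(-V_+/(2\tau^\star))$, and $\N_{r,j}=\N_{r,j}(\chi)$. After a history that leaves $r$ rounds and $j$ audits, put
\[
\Phi=2\rho U\,\beta^{\,j}\sum_{\text{rivals }e'}\sqrt{L_{e'}/L_e}.
\]
We show by induction on $r$ that, for every such history,
\begin{equation}\label{eq:claim}
\E[\text{remaining regret}\mid\text{history}]\le c\,\N_{r,j}+(r-\N_{r,j})\,\Phi.
\end{equation}
Initially $(r,j)=(T,M)$ and $\Phi\le2\rho U\beta^M|\mathcal H||\mathcal Z|$, so \eqref{eq:claim} implies the regret bound. Both sides vanish at $r=0$. Let $r\ge1$.

\textbf{Committed round ($j=0$).} If the chosen environment is not a rival, no further regret is incurred. If it is a rival, its likelihood is at least $L_e$, so $\Phi\ge2\rho U$. Either way the remaining regret is at most $r\Phi$, which is \eqref{eq:claim}.

\textbf{Design round ($j\ge1$).} Condition on the history. Let $B\sim\operatorname{Bern}(1/\chi)$ be this round's audit indicator and $\Phi'$ the next potential. Without an audit, $\Phi'=\Phi$. With an audit, the prefactor loses one power of $\beta$, while Proposition~\ref{prop:one} bounds the expected new sum by $\beta$ times the old one. Hence $\E[\Phi'\mid B]\le\Phi$.

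The round itself costs at most $c$ in expectation. Put $\N'=\N_{r-1,j-B}$, so that $r-1-\N'$ is a nonnegative function of $B$. By the induction hypothesis, the expected remaining regret is at most
\begin{align*}
c+\E\bigl[c\,\N'+(r-1-\N')\,\Phi'\bigr]
&\le c\,(1+\E[\N'])+(r-1-\E[\N'])\,\Phi\\
&=c\,\N_{r,j}+(r-\N_{r,j})\,\Phi,
\end{align*}
where the equality is \eqref{eq:pascal}. This proves \eqref{eq:claim}.

\textbf{Remaining assertions.} The counter $j$ enforces the cap, and $c\le2\rho U$ because no round costs more. The bound $\N_{r,j}(\Lambda)\le j\Lambda$ holds when $r=0$ or $j=0$, and \eqref{eq:pascal} propagates it because $1+(j-1/\Lambda)\Lambda=j\Lambda$. We already noted that $\N_{T,M}\le T$. Finally, the condition on $M$ says that $|\mathcal H||\mathcal Z|\beta^M\le1/(2T)$, which bounds the second term by $\rho U$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:adaptive}}\label{proof:adaptive}
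Repeat the induction with $c=\bar c$ and $\beta=\exp(-v/(2\tau^\star))$. In a design round the history fixes $\bm\lambda_t$, so Proposition~\ref{prop:one} applies with $\bm\lambda=\bm\lambda_t$. No other step changes.\hfill$\square$

\textbf{An instance without independence.} Take two equally likely states, a single candidate reliable set containing one of them, and $M=1$. Take two actions and the signals $\pm(1/4,-1/8)$. Play the first action in odd design rounds and the second in even ones, so that the corollary applies with $v=1/64$. Maximum likelihood errs with probability $1/4$ if the audit falls in an odd round and $3/8$ if it falls in an even round.

\section{Detailed comparison with the original proof}\label{app:comparison}

Both proofs rest on the acceptance identity \eqref{eq:accept} and on Bhattacharyya's square root. The sum in $\Phi$ does the work of Wu's Markov inequality and union bound. The saving lies in the probabilistic structure around this estimate, as Table~\ref{tab:comparison} shows. Wu determines the joint law of all $M$ audits and their arrival times. The induction uses only the law of the current round.

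\begin{table}[H]
\centering\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.55\linewidth}>{\raggedright\arraybackslash}p{.40\linewidth}@{}}
\toprule
Step in \cite[Appendices A.1 and A.3]{wu} & In this proof\\\midrule
Infinite continuation of the design phase and the stopping time of the $M$th audit & Not needed\\[3pt]
I.i.d.\ law of the accepted triples and the product formula for their affinity & Not needed\\[3pt]
Geometric waiting times and independence of completion time from decoding error & Not needed\\[3pt]
Separate evaluations of design length, design regret, and exploitation regret & One inductive step, using \eqref{eq:pascal}\\[3pt]
Separation proposition, by a three-part partition of $C_h\cup C_{h'}$ & One observation about a state in $C_h$\\[3pt]
Quoted Hellinger inequality for Bernoulli laws & Proved in line \eqref{eq:cs}\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
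\label{tab:comparison}
\end{table}

\end{document}
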